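# Optimal Dimension-Free Convex Hull Approximation via Fractional Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable matrix factorization and convex autoencoding both ask for a few data points whose convex hull nearly contains a dataset. Suppose that the data have unit diameter and that some $k$ of the points achieve error $\epsilon$. The best known efficient guarantee that is free of the dimension, the sample size and the conditioning is error $O(\epsilon^{1/3})$ with $O(k/\epsilon^{2/3})$ points. We determine the cost of reaching error $O(\epsilon)$. For every fixed $\delta>0$, a polynomial-time algorithm achieves error $(1+\delta)\epsilon$ with $\tilde O(\min\{k^2,k/\epsilon^2\})$ points. Unless NP has randomized quasi-polynomial-time algorithms, neither exponent can be lowered, even when any constant multiple of $\epsilon$ is allowed. The polynomial overhead disappears at error $\sqrt\epsilon$, where the same algorithm uses $\tilde O(k)$ points. A second algorithm achieves error $4\epsilon^{1/3}$ with at most $k$ points.

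## 1. Introduction

A dataset can often be described by a few of its own members, with every other member close to a convex combination of them. Such descriptions are easy to interpret, preserve sparsity and nonnegativity, and make sense in a kernel feature space. They are the goal of separable nonnegative matrix factorization (Arora et al., 2012). They are also used to speed up archetypal analysis (Han et al., 2021) and to summarize sets of nearly optimal models (Hara and Maehara, 2018).

Most guarantees for this task assume that the hull is well conditioned, with each vertex far from the hull of the others (Arora et al., 2012; Bittorf et al., 2012; Gillis and Luce, 2014; Awasthi et al., 2018). This assumption fails when the components are numerous and similar. Hitting-set methods need no conditioning (Clarkson, 1993; Brönnimann and Goodrich, 1995), but their size bounds grow linearly with the ambient dimension.

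Blum, Har-Peled and Raichel (2016) showed that both restrictions can be avoided. If some $k$ points achieve error $\epsilon$, their greedy algorithm finds $O(k/\epsilon^{2/3})$ points with error $O(\epsilon^{1/3})$, for any dimension and sample size. Van Buskirk, Raichel and Ruozzi (2017) carried these bounds over to conic hulls and nonnegative factorization. The cube root is a substantial loss, and these results leave two questions open. How many points does an efficient algorithm need in order to match the optimal error up to a constant? And what error can it reach with about $k$ points?

We answer the first question up to subpolynomial factors: the number is $k\min\{k,\epsilon^{-2}\}$. The upper bound comes from sampling a fractional cover of the data. The lower bound encodes a probabilistically checkable proof in a hash tree that no small selection of points can open inconsistently. For the second question, we reach error $\sqrt\epsilon$ with $\tilde O(k)$ points. The main step is a structure theorem: every cap of the dataset has a nearly flat part whose dimension is comparable to its fractional weight. We also show that the previously known error $O(\epsilon^{1/3})$ needs no additional points at all. Appendix A contains the proofs.

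## 2. Background

Let $P\subset\mathbb R^d$ be a set of $N$ points with Euclidean diameter at most 1. For $S\subseteq P$, write $h_S(u)=\max_{q\in S}\langle u,q\rangle$, and let $h=h_P$. The error of $S$ is

$$
\operatorname{err}(S):=\max_{p\in P}\operatorname{dist}(p,\operatorname{conv}S)=\max_{\|u\|\le1}\big(h(u)-h_S(u)\big).\tag{2.1}
$$

This is the Hausdorff distance between $\operatorname{conv}S$ and $\operatorname{conv}P$, and it can be computed with $N$ convex quadratic programs.

Given $\epsilon\in(0,1/2]$, fix a smallest $T\subseteq P$ with $\operatorname{err}(T)\le\epsilon$, and set

$$
k:=|T|,\qquad \ell:=\log_2(2k/\epsilon).
$$

An algorithm receives $P$ and $\epsilon$, but neither $T$ nor $k$. The notation $\tilde O$ hides powers of $\ell$.

Noisy separable factorization is a special case. Suppose that each data point lies within $\epsilon/2$ of a convex combination of $k_0$ unknown components, and that each component lies within $\epsilon/2$ of some data point. Then $k\le k_0$. Our results bound the reconstruction error of every data point, with no assumption on how the components are arranged.

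The table compares our guarantees with those of Blum et al. (2016), for fixed $\delta>0$.

| Source | Error | Number of points |
|---|---|---|
| Blum et al. | $\epsilon$ | $O(dk\log k)$ |
| Blum et al. | $(1+\delta)\epsilon$ | $k\cdot\mathrm{poly}(1/\epsilon)\cdot\log N$ |
| Blum et al. | $O(\epsilon^{1/3})$ | $O(k/\epsilon^{2/3})$ |
| Theorem 4.1 | $(1+\delta)\epsilon$ | $O(k\ell\min\{k,\epsilon^{-2}\})$ |
| Corollary 4.3 | $\sqrt\epsilon$ | $O(k\ell^5)$ |
| Theorem 4.4 | $4\epsilon^{1/3}$ | at most $k$ |

Van Buskirk et al. (2017) proved that the exact problem is $d$-SUM-hard. We know of no earlier lower bound that allows both an arbitrary constant factor in the error and a polynomial factor in the size.

## 3. Hull approximation as fractional covering

Replacing the indicator of the selected set by nonnegative weights $y$ gives the second-order cone program

$$
\min_{x,y}\ \sum_{q\in P}y_q\quad\text{s.t.}\quad 0\le x_{pq}\le y_q,\quad \sum_q x_{pq}=1,\quad \Big\|p-\sum_q x_{pq}q\Big\|\le\epsilon\quad(p,q\in P).\tag{3.1}
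$$

Relaxations of this form are due to Esser et al. (2012) and Bittorf et al. (2012). From now on $y$ is an optimal solution, and $y(K)=\sum_{q\in K}y_q$. The indicator of $T$ is feasible, so $y(P)\le k$.

We treat convex programs as exactly solvable. The analysis uses only the feasibility of $y$, the bound $\operatorname{err}(T)\le\epsilon$, and the bounds $y(P),|T|\le k$. Solving (3.1) approximately therefore amounts to doubling $k$ and slightly increasing $\epsilon$.

Define the cap of depth $t$ in direction $v$ by

$$
\operatorname{Cap}(v,t):=\{q\in P:\langle v,q\rangle\ge h(v)-t\}.
$$

By (2.1), a set has error at most $r$ exactly when it meets $\operatorname{Cap}(u,r)$ for every $\|u\|\le1$. The weights $y$ meet caps in a fractional sense.

**Lemma 3.1.** *For all $v\in\mathbb R^d$ and $t>0$, we have $y(\operatorname{Cap}(v,t))\ge1-\epsilon\|v\|/t$. Moreover, $T$ meets $\operatorname{Cap}(v,\epsilon\|v\|)$.*

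A sample drawn from $y$ is thus likely to meet any fixed cap. The difficulty is to meet all caps at once. General-purpose bounds require oversampling by a factor of about $d$, or about $1/r^2$ if a margin is used. The next theorem shows that the complexity that matters is local, and that the weight of the cap pays for most of it.

**Theorem 3.2.** *Let $16\epsilon\le r\le1$ and $\rho=512\,\ell^2\epsilon/r$. For every $\|u\|\le1$, there are $K\subseteq\operatorname{Cap}(u,r/2)$ and a nonempty $T'\subseteq T$ such that*

$$
y(K)\ge\tfrac12,\qquad |T'|\le258\,\ell\,y(K),\qquad \max_{q\in K}\operatorname{dist}(q,\operatorname{aff}T')\le\rho .
$$

If we oversample by a factor $L$, then $K$ receives about $L\,y(K)$ draws. For polylogarithmic $L$, this already exceeds the dimension of $\operatorname{aff}T'$. Only the residual of radius $\rho$ needs a margin bound, and its cost is $\rho^2/r^2=\tilde O(\epsilon^2/r^4)$.

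## 4. Selection algorithms

We give two algorithms. The first reaches any error level $r\ge(1+\delta)\epsilon$, and the second never exceeds the optimal size. Both can be run from the Gram matrix of $P$, so they apply to kernels.

### 4.1. Selection via sampling

Algorithm 1 rounds the fractional cover by sampling, as Long (2001) and Even et al. (2005) do for hitting sets of bounded VC dimension.

> **Algorithm 1.** Input: $P$, $\epsilon$, and a target error $r$.
>
> 1. Solve (3.1) to obtain $y$.
> 2. For $L=1,2,4,\dots$, form a fresh set $S$ by including each $q\in P$ independently with probability $1-e^{-Ly_q}$.
> 3. Return the first nonempty $S$ with $\operatorname{err}(S)\le r$.

The output always has the requested error. In both theorems below, the expected running time is polynomial.

**Theorem 4.1.** *Let $\delta\in(0,1]$ and $r=(1+\delta)\epsilon$. The output of Algorithm 1 has expected size*

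$$
O\!\left(\frac k\delta\,\min\Big\{k+\frac1{\delta^2},\ \frac1{\delta^2\epsilon^2}\Big\}\log\frac{2k}{\delta\epsilon}\right).
$$

The second term in the minimum is the usual cost of a margin argument. The first gives $O(k^2\ell)$ points for constant $\delta$, so the size depends only logarithmically on the noise level. At larger errors, Theorem 3.2 gives a much stronger bound than the margin argument.

**Theorem 4.2.** *Let $2\epsilon\le r\le1$. The output of Algorithm 1 has expected size*

$$
O\!\left(k\ell^2\Big(1+\frac{\ell^3\epsilon^2}{r^4}\Big)\right).
$$

**Corollary 4.3.** *For $\epsilon\le1/4$, Algorithm 1 achieves error $\sqrt\epsilon$ with $O(k\ell^5)$ points in expectation.*

### 4.2. Selection via exposed points

A point of $P$ can maximize a linear function and still be far from every point of $T$. Adding a small quadratic term to the function prevents this. Algorithm 2 collects the maximizers of the perturbed functions, then thins them with the packing argument used for $k$-center (Hochbaum and Shmoys, 1985).

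> **Algorithm 2.** Input: $P$ and $\epsilon$.
>
> 1. Translate $P$ so that $0\in P$, and set $a=\epsilon^{1/3}$.
> 2. Let $E$ contain each $p\in P$ that maximizes $q\mapsto\langle u,q\rangle+a\|q\|^2$ over $P$ for some $\|u\|\le1$.
> 3. Return a maximal $S\subseteq E$ whose pairwise distances exceed $3a$.

Testing whether $p\in E$ amounts to minimizing $\|u\|^2$ subject to $N$ linear inequalities, so the algorithm runs in polynomial time.

**Theorem 4.4.** *For $\epsilon\le1/8$, the output of Algorithm 2 satisfies $|S|\le k$ and $\operatorname{err}(S)\le4\epsilon^{1/3}$.*

For larger $\epsilon$, any single point meets the same bounds.

## 5. Limits of efficient selection

The overhead in Theorem 4.1 is unavoidable, even if a much larger constant factor is allowed in the error.

**Theorem 5.1.** *Fix $C\ge1$ and $\eta\in(0,1)$. Suppose that a randomized polynomial-time algorithm, on every input $(P,\epsilon)$, returns with probability at least $1/2$ a set $S\subseteq P$ satisfying*

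$$
\operatorname{err}(S)\le C\epsilon,\qquad |S|=O\big(k\,(k+d+\epsilon^{-2})^{1-\eta}\big).
$$

*Then SAT on formulas of size $n$ has a randomized algorithm with running time $2^{\mathrm{polylog}\,n}$.*

This excludes each of the sizes $k^{2-\eta}$, $k/\epsilon^{2-\eta}$ and $kd^{1-\eta}$. Both exponents in Theorem 4.1 are therefore optimal, and the linear dependence on dimension in the hitting-set bound cannot be reduced to a smaller power.

For larger errors, we show that the tradeoff in Theorem 4.2 matches the integrality gap of the relaxation, up to logarithms.

**Proposition 5.2.** *For all $0<\epsilon\le r\le1/8$, there is a dataset on which every set of error at most $r$ has size $\Omega(\epsilon^2/r^4)$ times the optimal value of (3.1).*

This limits analyses that compare the output with the value of (3.1). It is not a lower bound for all algorithms.

## 6. Conclusion

Unless NP has randomized quasi-polynomial-time algorithms, efficiently approximating a convex hull to within a constant factor of the optimal error takes $k\min\{k,\epsilon^{-2}\}$ points in the worst case, up to subpolynomial factors. At error $\sqrt\epsilon$, the overhead is only polylogarithmic.

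We have not determined the smallest error that can be reached efficiently with $\tilde O(k)$ points, and a stronger relaxation might improve on $\sqrt\epsilon$. Our algorithms are also slower than greedy selection, since (3.1) has about $N^2$ variables. Obtaining the same guarantees in time nearly linear in $N$ remains open.

## Appendix A. Technical results and proofs

We begin with the geometric results. Lemma A.1 is the sampling bound behind Theorems 4.1 and 4.2. Lemma A.2 builds the datasets for Section 5, and Lemmas A.3 and A.4 supply the reduction from SAT.

**Proof of Lemma 3.1.** Let $p\in P$ attain $h(v)$, and draw $q$ with probability $x_{pq}$. The variable $h(v)-\langle v,q\rangle$ is nonnegative, and its mean is at most $\epsilon\|v\|$. Markov's inequality and $x_{pq}\le y_q$ give the first claim. The second follows from (2.1). ∎

**Proof of Theorem 3.2.** The argument uses ball growing (see Leighton and Rao, 1999) in the space of directions. Set

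$$
I=\lceil\log_2(1/\epsilon)\rceil,\quad G=\lceil\log_2(2k)\rceil,\quad J=2IG,\quad a=\frac r{4J},\quad \beta=\frac{8\epsilon}a .
$$

Then $1\le I,G\le\ell$ and $\epsilon<8\beta\le\rho$. For $0\le i\le J$, define the increasing sets

$$
K_i=\bigcup_{v:\ \|v-u\|\le ia}\operatorname{Cap}(v,4\epsilon).
$$

Each such $v$ has norm at most 2. By Lemma 3.1, every cap in the union has weight at least $1/2$ and meets $T$. If $q$ belongs to one of these caps and $p$ attains $h(u)$, then

$$
\langle u,p-q\rangle\le\langle v,p-q\rangle+\|u-v\|\le4\epsilon+r/4\le r/2 .
$$

Hence $K_J\subseteq\operatorname{Cap}(u,r/2)$.

*Step 1: tilting a direction.* Let $i<J$, let $q\in K_i$, and let $w$ be a unit vector. Choose $v$ with $\|v-u\|\le ia$ and $q\in\operatorname{Cap}(v,4\epsilon)$. Every $q'\in\operatorname{Cap}(v+aw,4\epsilon)$ satisfies

$$
\langle v+aw,q'-q\rangle\ge-4\epsilon\qquad\text{and}\qquad\langle v,q'-q\rangle\le4\epsilon .
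$$

Subtracting gives $\langle w,q'-q\rangle\ge-\beta$. Therefore

$$
\{q'\in K_{i+1}:\langle w,q'\rangle\ge\langle w,q\rangle-\beta\}\ \text{ has weight at least }\tfrac12\text{ and meets }T.\tag{A.1}
$$

*Step 2: halving the residual.* Suppose that $i+2\le J$ and that all of $K_{i+2}$ lies within distance $R\ge8\beta$ of $V=\operatorname{aff}T'$, where $\emptyset\ne T'\subseteq T$. We show that adding at most $128\,y(K_{i+2})$ points of $T$ to $T'$ brings all of $K_i$ within $R/2$ of the affine hull.

Fix $t_0\in T'$. While some $t\in T\cap K_{i+1}$ is farther than $R/4$ from the current affine hull, add $t$, and record the unit vector $w$ in the direction of its residual. The recorded vectors are orthonormal and are orthogonal to $V-t_0$.

For each added point, $\langle w,t-t_0\rangle>R/4$. Applying (A.1) at $t$ gives

$$
\sum_{q\in K_{i+2}}y_q\langle w,q-t_0\rangle^2\ge\tfrac12\,(R/4-\beta)^2\ge R^2/128 .
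$$

By Bessel's inequality, the left sides sum over all recorded $w$ to at most $y(K_{i+2})R^2$. This bounds the number of added points.

Let $V'$ be the final affine hull. Take $q\in K_i\setminus V'$, and let $w$ be the unit vector in the direction of its residual. By (A.1), some $t\in T\cap K_{i+1}$ satisfies

$$
\operatorname{dist}(q,V')=\langle w,q-t_0\rangle\le\langle w,t-t_0\rangle+\beta\le R/4+\beta\le R/2 .
$$

*Step 3: choosing the radius.* We have $y(K_0)\ge1/2$ and $y(K_J)\le k$. The weight therefore cannot more than double across each of the $G$ consecutive blocks of $2I$ indices. Choose $j$ with $y(K_{j+2I})\le2y(K_j)$, and put $K=K_j$.

Start from the set $K_{j+2I}$, with $T'$ a single point of $T$ and $R=1$. Apply Step 2 while $R\ge8\beta$, each time halving $R$ and lowering the index by 2. There are at most $I$ applications, because $2^{-I}\le\epsilon<8\beta$. At the end, $K$ lies within $8\beta\le\rho$ of $\operatorname{aff}T'$, and

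$$
|T'|\le1+256\,I\,y(K)\le258\,\ell\,y(K).\qquad∎
$$

The next lemma combines a net along the affine hull with a Gaussian change of measure across it. The latter is the PAC-Bayes margin argument of Langford and Shawe-Taylor (2002).

**Lemma A.1.** *Fix $L\ge1$, $\rho>0$ and $\gamma\in(0,1]$, and draw $S$ as in step 2 of Algorithm 1. With probability at least $3/4$, the following holds for every $\|u\|\le1$, every nonempty $T'\subseteq T$, and every $K\subseteq P$ lying within distance $\rho$ of $\operatorname{aff}T'$. If*

$$
L\,y(K)>64\Big(|T'|+\frac{\rho^2}{\gamma^2}\Big)\ln\frac{8Lk}\gamma,\tag{A.2}
$$

*then some $q\in S$ satisfies $\langle u,q\rangle\ge\min_{p\in K}\langle u,p\rangle-\gamma$.*

*Proof.* Realize $S$ as $\{q:n_q>0\}$ for independent $n_q\sim\mathrm{Poisson}(Ly_q)$, and write $n(A)=\sum_{q\in A}n_q$. For every fixed $A\subseteq P$,

$$
\mathbb E\exp\big(Ly(A)/2-n(A)\big)=\exp\big(Ly(A)(e^{-1}-1/2)\big)\le1.\tag{A.3}
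$$

For each $T'$, fix $t_0\in T'$ and let $U=\operatorname{aff}T'-t_0$. Decompose $q-t_0=q_\parallel+q_\perp$ along $U$ and $U^\perp$. Also fix a $\gamma/8$-net of the unit ball of $U$, of size at most $(17/\gamma)^{|T'|-1}$.

Consider the triples $\theta=(T',w,b)$ with $w$ in this net and $b\in(\gamma/4)\mathbb Z\cap[-2,2]$. At most $(17k/\gamma)^m$ triples have $|T'|=m$, so the numbers $\pi_\theta=(\gamma/(34k))^{|T'|}$ sum to at most 1. For $g\in\mathbb R^d$, put

$$
A_{\theta,g}=\{q\in P:\ \|q_\perp\|\le\rho,\ \ \langle w,q_\parallel\rangle+\langle g,q_\perp\rangle\ge b\},\qquad F_\theta(g)=\tfrac L2\,y(A_{\theta,g})-n(A_{\theta,g}).
$$

Let $\sigma^2=\gamma^2/(32\rho^2\ln(8Lk))$. By (A.3) and two applications of Markov's inequality, with probability at least $3/4$,

$$
n(P)\le8Lk\qquad\text{and}\qquad\sum_\theta\pi_\theta\,\mathbb E_{g\sim\mathcal N(0,\sigma^2I_d)}e^{F_\theta(g)}\le8 .
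$$

On this event, a change of measure and Jensen's inequality give, for all $\theta$ and all $\|u\|\le1$,

$$
\mathbb E_{g\sim\mathcal N(u,\sigma^2I_d)}F_\theta(g)\le\frac1{2\sigma^2}+\ln\frac8{\pi_\theta}.\tag{A.4}
$$

Now take $u$, $T'$ and a nonempty $K$ as in the statement, and let $\tau=\min_{p\in K}\langle u,p\rangle$. Suppose that $\langle u,q\rangle<\tau-\gamma$ for every $q\in S$. Choose $w$ within $\gamma/8$ of the projection of $u$ onto $U$. Choose $b$ within $\gamma/8$ of $\tau-\langle u,t_0\rangle-\gamma/2$, a number in $[-3/2,1]$. Writing $g=u+\sigma\xi$ with $\xi$ standard Gaussian, we have

$$
\langle w,q_\parallel\rangle+\langle g,q_\perp\rangle-b=\langle u,q\rangle-\tau+\gamma/2+e_q+\sigma\langle\xi,q_\perp\rangle,\qquad |e_q|\le\gamma/4 .
$$

Each point of $K$ thus belongs to $A_{\theta,g}$ with probability at least $1/2$. Each point of $S$ belongs to it with probability at most $\exp(-\gamma^2/(32\sigma^2\rho^2))=1/(8Lk)$. So (A.4) yields

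$$
\frac{Ly(K)}4-1\le\frac{16\rho^2}{\gamma^2}\ln(8Lk)+\ln8+|T'|\ln\frac{34k}\gamma .
$$

Both $1+\ln8$ and $\ln(34k/\gamma)$ are at most $2\ln(8Lk/\gamma)$, so (A.2) fails. ∎

**Proof of Theorem 4.1.** Suppose that every round with $L\ge L_*$ succeeds with probability at least $3/4$, where $L_*$ is a power of 2. Round $2^iL_*$ is then reached with probability at most $4^{-i}$. Round $L$ selects at most $Lk$ points in expectation. Summing over rounds, the output has expected size $O(kL_*)$, and the expected number of rounds is $O(1+\log L_*)$. It remains to bound $L_*$.

For $\|u\|\le1$, let $K=\operatorname{Cap}(u,(1+\delta/2)\epsilon)$. Lemma 3.1 gives $y(K)\ge\delta/3$. Apply Lemma A.1 with $\gamma=\delta\epsilon/2$, and with the better of two choices: $T'=T$ and $\rho=\epsilon$, or $|T'|=1$ and $\rho=1$. Condition (A.2) holds for all $u$ once

$$
L>A\ln\frac{8Lk}\gamma,\qquad A=\frac{192}\delta\min\Big\{k+\frac4{\delta^2},\ 1+\frac4{\delta^2\epsilon^2}\Big\}.
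$$

This is true for all $L\ge L_*$, where $L_*=O(A\ln(Ak/\gamma))$. The lemma then gives $h_S(u)\ge h(u)-(1+\delta)\epsilon$ for every $\|u\|\le1$. ∎

**Proof of Theorem 4.2.** If $r<16\epsilon$, the previous proof with $\delta=1$ gives $L_*=O(\ell/\epsilon^2)=O(\ell\epsilon^2/r^4)$.

Otherwise, apply Lemma A.1 with $\gamma=r/2$ and with $\rho$ from Theorem 3.2. For each $u$, use the sets $K$ and $T'$ from that theorem. Since $|T'|\le258\,\ell\,y(K)$ and $y(K)\ge1/2$, condition (A.2) holds once

$$
L>A\ln\frac{16Lk}r,\qquad A=64\Big(258\,\ell+\frac{8\rho^2}{r^2}\Big)=O\Big(\ell+\frac{\ell^4\epsilon^2}{r^4}\Big).
$$

The lemma gives $h_S(u)\ge h(u)-r/2-r/2$ for every $\|u\|\le1$. We may therefore take $L_*=O(A\ell)$. ∎

**Proof of Theorem 4.4.** All points have norm at most 1. A maximizer $p$ of $f(q)=\langle u,q\rangle+a\|q\|^2$ therefore has $\langle u,p\rangle\ge h(u)-a$, so $\operatorname{err}(E)\le a$. By maximality, every point of $E$ is within $3a$ of $S$. Hence $\operatorname{err}(S)\le4a$.

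Let $p\in E$ maximize $f$. For every $t\in T$,

$$
0\ge f(t)-f(p)=\langle u+2ap,\,t-p\rangle+a\|t-p\|^2 .
$$

Average this inequality with convex weights $w_t$ such that $\|p-\sum_tw_tt\|\le\epsilon$. Since $a\le1/2$,

$$
a\sum_tw_t\|t-p\|^2\le(1+2a)\epsilon\le2a^3 .
$$

So $p$ is within $\sqrt2\,a$ of some point of $T$. Two points of $S$ cannot share such a point, because $2\sqrt2<3$. Thus $|S|\le k$. ∎

For the lower bounds, let $\Delta_m$ be the probability simplex in $\mathbb R^m$, with vertices $\mathbf e_1,\dots,\mathbf e_m$. Inequalities between vectors are coordinatewise.

**Lemma A.2.** *Let $\Pi$ be an orthogonal projection of $\mathbb R^m$, and let $\mathcal A\subset\Delta_m$ be finite with $0\in\Pi(\operatorname{conv}\mathcal A)$. Let $0<\epsilon\le r\le1/4$ and $\Lambda=2r/\epsilon$. Let $P\subset\mathbb R^{2m}$ consist of the base $\{(\Pi\mathbf e_j,0):j\in[m]\}$ and the $m$ tops*

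$$
P_c=\{(\Pi a/\Lambda,\ 2r\mathbf e_c):a\in\mathcal A\},\qquad c\in[m].
$$

*Then $P$ lies in the unit ball, and the following hold.*

1. *Each point of $P_c$ is within $\epsilon$ of $(1-1/\Lambda)(0,2r\mathbf e_c)+z/\Lambda$, for some $z$ in the convex hull of the base.*
2. *If $\operatorname{err}(S)\le r$, then for every $c$ there are a convex combination $\mu$ of at most $|S\cap P_c|$ members of $\mathcal A$ and a vector $\lambda\ge\mu$ with $\|\lambda\|_1\le1+\Lambda$ and $\|\Pi\lambda\|\le2\Lambda r$.*

*Proof.* The norm bound follows from $\Lambda\ge2$ and $2r\le1/2$. For the first claim, take $z=(\Pi a,0)$. The distance is then $2r/\Lambda=\epsilon$.

For the second claim, the point $(0,2r\mathbf e_c)$ belongs to $\operatorname{conv}P$. It is therefore within $r$ of a convex combination of $S$. Let $\theta$ be the weight that this combination places outside $P_c$. Coordinate $c$ of the second block gives $2r\theta\le r$, so $\theta\le1/2$.

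The first block has norm at most $r$. It has the form $\Pi\big((1-\theta)\mu/\Lambda+x\big)$, where $\mu$ is as in the statement, $x\ge0$ and $\|x\|_1\le\theta$. Take $\lambda=\mu+\Lambda x/(1-\theta)$. ∎

These datasets have diameter at most 2. Halving all lengths restores our normalization and changes only constants below.

**Proof of Proposition 5.2.** Use Lemma A.2 with $\mathcal A=\{\mathbf e_1,\dots,\mathbf e_m\}$, and let $\Pi$ subtract the mean of the coordinates. Give each base point weight 1 and each top point weight $1/m$. By the first claim, these weights are feasible for (3.1), and their total is $2m$.

Suppose that $S$ has error at most $r$ and contains $g$ points of some top. The second claim gives

$$
\frac{4r^2}\epsilon\ge\|\Pi\lambda\|\ge\|\lambda\|-\frac{\|\lambda\|_1}{\sqrt m}\ge\frac1{\sqrt g}-\frac{1+\Lambda}{\sqrt m}.
$$

For large $m$, this forces $g\ge\epsilon^2/(25r^4)$ in each of the $m$ tops. ∎

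We next quote the explicit expanders that the reduction uses.

**Lemma A.3 (Guruswami, Umans and Vadhan, 2009).** *Fix $\alpha>0$. For all $n$, $2\le g\le2^n$ and $\zeta\in(0,1)$, there is an explicit map $\Gamma:\{0,1\}^n\times[D]\to[M]$ with*

$$
D=O\big((n\log g/\zeta)^{1+1/\alpha}\big),\qquad M\le D^2g^{1+\alpha},
$$

*such that $|\Gamma(X\times[D])|\ge(1-\zeta)D|X|$ whenever $|X|\le g$.*

Let $\nu\ge0$ be a function on $\{0,1\}^n$ with support size at most $g$ and total mass $|\nu|$. Applying the lemma to the level sets $\{\nu>t\}$ and integrating over $t$ gives

$$
\sum_{z\in[D]}\sum_{w\in[M]}\max\{\nu(x):\Gamma(x,z)=w\}\ge(1-\zeta)D|\nu|,\tag{A.5}
$$

where an empty maximum is zero.

The reduction follows the hash-tree commitment of Kilian (1992), with (A.5) taking the place of cryptographic collision resistance. It uses the expander a second time to reduce the number of coordinates, as in sparse recovery (Berinde et al., 2008). Given a partition of $[m]$ into classes, let $\mu^+$ be the vector obtained by replacing each coordinate of $\mu$ with the maximum over its class.

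**Lemma A.4.** *Fix $B\ge1$ and $\alpha\in(0,1)$. A deterministic quasi-polynomial-time reduction maps each sufficiently large SAT formula to integers $s,g,\kappa,m$, a partition of $[m]$ into classes of size at most $\kappa$, and a finite set $\mathcal A\subset\Delta_m$. As the formula grows, $g\to\infty$, $s,\kappa=g^{o(1)}$ and $m=g^{1+2\alpha+o(1)}$. Moreover:*

1. *If the formula is satisfiable, some average of $s$ members of $\mathcal A$ is constant on every class.*
2. *Otherwise, every convex combination $\mu$ of at most $g$ members of $\mathcal A$ has $\|\mu^+\|_1>B$.*

*Proof.* The PCP theorem (Arora et al., 1998) maps the formula in polynomial time to a 3CNF formula. Satisfiability is preserved, and in the unsatisfiable case every assignment violates a fixed positive fraction of the clauses. Pad the variables so that there are $2^H$ of them and at most $2^H$ clauses, with $H$ logarithmic in the input size.

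Take as *constraints* all conjunctions of $\Theta(\log H)$ clauses, as ordered tuples with repetition. There are $2^{O(H\log H)}$ constraints, and each reads a list of $Q=O(\log H)$ variables. With a suitable constant, no assignment satisfies more than an $H^{-2}$ fraction of them in the unsatisfiable case.

Set $g=2^{H^2}$, $b=\lceil(1+2\alpha)H^2\rceil$ and $\zeta=H^{-2}$. For large $H$, Lemma A.3 provides a map

$$
\Gamma:\{0,1\}^{2b}\times[D]\to\{0,1\}^b,\qquad D=\mathrm{poly}(H).
$$

*Tests and views.* Place the variables at the leaves of a complete binary tree of height $H$. A *label* of an internal node is a string in $\{0,1\}^{2b}$, with one half assigned to each child. The value of a leaf is the first bit of its half.

A *test* is a pair $\tau=(\phi,z)$ consisting of a constraint $\phi$ and seeds $z\in[D]^H$. Let $s=2^{O(H\log H)}$ be the number of tests. A *view* of $\tau$ gives one label to each internal node on the paths from the variables of $\phi$ to the root, subject to two conditions:

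- The leaf values satisfy $\phi$.
- If a labeled node of height $j<H$ has label $x$, then its half of its parent's label is $\Gamma(x,z_j)$.

Each test has $QH$ *positions*, one for each listed variable and each height $j\in[H]$. If position $i$ refers to the node $v$ at height $j$, its *slot* is

$$
u(\tau,i)=(v,z_1,\dots,z_{j-1}).
$$

The slot does not record the seed $z_j$ with which its label is hashed.

*Vectors and classes.* The coordinates are the tuples $(\tau,i,z',w)$, where $i$ is a position of the test $\tau$, $z'\in[D]$ and $w\in\{0,1\}^b$. Thus $m=sQHD2^b$. Two coordinates are in the same class if they have the same slot, the same $z'$ and the same $w$. Classes have size at most $\kappa=sQH$.

Each view of a test $\tau$ contributes one member to $\mathcal A$. If the view has label $x_i$ at position $i$, this member is the uniform distribution on the $QHD$ coordinates $(\tau,i,z',\Gamma(x_i,z'))$. There are at most $s2^{2bQH}=2^{O(H^3\log H)}$ views. The running time and the parameters are therefore as claimed.

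*Satisfiable case.* Pad the bits of a satisfying assignment with zeros, and hash upward. The label of a node at height $j$ depends only on the node and on $z_1,\dots,z_{j-1}$, that is, on its slot. This gives one view for each test, and the average of their vectors is constant on classes.

*Unsatisfiable case.* Suppose that a convex combination $\mu$ of at most $g$ views has $\|\mu^+\|_1\le B$. Multiply its coefficients by $s$, and let $c_\tau[\,\cdot\,]$ denote the total coefficient of the views of $\tau$ that have a given property. For a uniformly random test, $\mathbb E_\tau c_\tau[\text{all}]=1$. For each slot $u$, define

$$
\nu_u(x)=\max_{(\tau,i):\,u(\tau,i)=u}c_\tau[\text{position }i\text{ has label }x].
$$

Each view gives at most one label to $u$, so $\nu_u$ has support size at most $g$. By the definition of the classes,

$$
\mu^+(\tau,i,z',w)\ge\frac{\max\{\nu_{u(\tau,i)}(x):\Gamma(x,z')=w\}}{sQHD}.
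$$

Summing over the coordinates and using (A.5) gives

$$
\mathbb E_{\tau,i}\,|\nu_{u(\tau,i)}|\le B/(1-\zeta)\le2B.\tag{A.6}
$$

Let $\operatorname{dec}_u(z',w)$ be a fixed maximizer of $\nu_u$ on $\{x:\Gamma(x,z')=w\}$, or an arbitrary label if this set is empty. By (A.5),

$$
\mathbb E_{z'}\ \nu_u\{x:\operatorname{dec}_u(z',\Gamma(x,z'))\ne x\}\le\zeta|\nu_u|.\tag{A.7}
$$

Call a view *bad* if some position, with slot $u$, height $j$ and label $x$, has $\operatorname{dec}_u(z_j,\Gamma(x,z_j))\ne x$. Call it *good* otherwise.

At a fixed position of a random test, $z_j$ is uniform and independent of the slot. The label weights at that position are dominated by $\nu_u$. A union bound over the positions, together with (A.6) and (A.7), gives

$$
\mathbb E_\tau c_\tau[\text{bad}]\le2B\zeta QH=2BQ/H.\tag{A.8}
$$

For seeds $z$ and a root label $x$, define a full assignment $X(z,x)$ by decoding downward. A node $v$ of height $1\le j<H$ receives the label $\operatorname{dec}_{(v,z_1,\dots,z_{j-1})}(z_j,w)$, where $w$ is its half of its parent's label. This assignment does not depend on any constraint.

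A good view of $(\phi,z)$ with root label $x$ agrees with the decoded labels along all of its paths. Hence $X(z,x)$ satisfies $\phi$. Writing $u_z$ for the root slot, which also does not depend on $\phi$, we obtain

$$
c_{(\phi,z)}[\text{good}]\le\sum_x\nu_{u_z}(x)\,\mathbf 1\{X(z,x)\text{ satisfies }\phi\}.
$$

The average of the right side over $\phi$ is at most $H^{-2}|\nu_{u_z}|$. Root positions form a $1/H$ fraction of all positions, so (A.6) gives $\mathbb E_z|\nu_{u_z}|\le2BH$. Therefore $\mathbb E_\tau c_\tau[\text{good}]\le2B/H$.

Adding (A.8) yields $1\le2B(Q+1)/H$. This is false for large $H$, since $Q=O(\log H)$. ∎

**Proof of Theorem 5.1.** We may assume that $C$ is an integer. Apply Lemma A.4 with $B=2C+2$ and $\alpha=\eta/4$. Let $\Pi$ subtract from each coordinate the mean of its class.

Test by linear programming whether $0\in\Pi(\operatorname{conv}\mathcal A)$. If not, the formula is unsatisfiable. Otherwise, build the dataset of Lemma A.2 with

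$$
\epsilon=\frac1{4C^2\kappa\lceil\sqrt m\,\rceil},\qquad r=C\epsilon,\qquad\Lambda=2C .
$$

Suppose first that the formula is satisfiable. Then $s$ points of each top $P_c$ have $(0,2r\mathbf e_c)$ in their convex hull. Together with the base, these points have error at most $\epsilon$, so $k\le m(s+1)$. Each of $k$, $d=2m$ and $\epsilon^{-2}$ is at most $g^{1+\eta/2+o(1)}$. With probability at least $1/2$, the assumed algorithm returns a set of error at most $C\epsilon$ and size at most

$$
m\,g^{(1+\eta/2)(1-\eta)+o(1)}\le mg .
$$

Suppose instead that the formula is unsatisfiable, and that some $S$ has error at most $C\epsilon$ and size at most $mg$. Then some top contains at most $g$ points of $S$. Lemma A.2 gives a convex combination $\mu$ of at most $g$ members of $\mathcal A$, and a vector $\lambda\ge\mu$ with

$$
\|\lambda\|_1\le2C+1,\qquad\|\Pi\lambda\|\le4C^2\epsilon .
$$

On each class, the maximum of $\lambda$ equals its mean plus the maximum of $\Pi\lambda$. Hence

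$$
\|\mu^+\|_1\le\|\lambda^+\|_1\le\|\lambda\|_1+\kappa\|\Pi\lambda\|_1\le2C+1+4C^2\epsilon\kappa\sqrt m\le B ,
$$

which contradicts Lemma A.4.

To decide satisfiability, run the algorithm and accept exactly when its output has error at most $C\epsilon$ and size at most $mg$. This procedure has one-sided error. The dataset has quasi-polynomial size, so the procedure runs in quasi-polynomial time. ∎
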